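# A Short Proof of Long Run Rigidity in Learning about Stochastic Payoff Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1998) studies a myopic decision maker who faces finitely many actions, states and signals. She has inertia, never experiments, and revises only the payoff evaluation for the action and signal just experienced. Under his six assumptions, which include sensitivity to recent experience, full support and a separation condition, she ends up choosing one action whatever signals she expects. We give a simpler proof of this theorem at full strength. The original proof steers all actions through one nested schedule. Ours follows one action at a time and does not need the evaluations to be bounded. His maximin characterization follows in a few lines.

JEL Classification Numbers: D81, D83.

## 1. Introduction

A decision maker chooses repeatedly among actions whose payoffs she does not know. After each choice she sees her payoff and a noisy signal of the state. She keeps a payoff evaluation for every action and signal, together with beliefs about the next signal. In each period she either maximizes her subjective expected payoff or repeats her last action.

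The basic theorem of Matsushima (1998) says that, under the assumptions recalled in Section 3, her behavior becomes *rigid*. Eventually every evaluation of one action exceeds every evaluation of the others, and no later experience can reverse this.

His proof prescribes a single stretch of play after which the evaluations of *all* actions are in the required position at once. The stretch consists of three nested loops, with a rotating order of signals and a new best response at each pass of the middle loop. The delicate point is that it must also control the actions which are never chosen during it. That bound is asserted in one line. Verifying it involves counting the passes and estimating the error from imperfectly concentrated beliefs, using the boundedness of the evaluations.

This paper dispenses with the schedule, the count and the estimate. Among the actions chosen infinitely often, take one with the largest minimal payoff. A bad run of any other such action would remove that action for good, so there is no other. The evaluations of its rivals are therefore eventually *constants*, and a bad run of the survivor bounds these constants. The only event we need is a bad run of a single action followed by a best response.

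Several ingredients are borrowed. Runs of minimal payoffs with one block for each signal, the use of the last block to move beliefs, and the persistence argument behind Lemma 2 come from Matsushima's proof. The closest precedent is his Section 2, which argues from infinitely many choices in an example with one uncertain action, one known safe action and a particular updating rule. Our observation is that this style of argument covers the general model, because the action selected above can take the place of the safe one. We know of no earlier proof of the general theorem besides his.

In models without signals, the selection of the maximin action by bad runs was found independently by Sarin and Vahid (1999); see also Sarin (2000) and Vostroknutov (2012). Denrell and March (2001) call the failure to revisit a disappointing action the hot stove effect. Zhou, Li and Wang (2026) prove absorption for greedy Bernoulli bandit policies by showing that no two arms are both sampled infinitely often.

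Section 2 illustrates the argument. Section 3 contains the model, the theorem and the whole proof. The later sections are supplements: Section 4 derives the maximin characterization, Section 5 weakens the assumptions for part of the conclusion, and Section 6 discusses the speed of convergence.

## 2. An Example

Action $a$ pays $0$ or $1$, and action $b$ pays $-1$ or $100$. There are two signals, $B$ and $R$, and every combination of payoff and signal has a fixed positive probability. The decision maker evaluates an action under a signal by the last payoff it gave under that signal, and she expects the last signal to recur. A coin toss decides whether she repeats her action or plays a best response.

Could both actions be chosen infinitely often? Sooner or later $a$ would be tried under both signals, and its evaluations would be nonnegative from then on. At some later time $b$ would pay $-1$ under both signals in succession, just before a best response. She would then drop $b$, and nothing would ever revise its evaluations. So only one action survives.

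Suppose that it is $a$, and that $b$ was abandoned with evaluation $x$ under signal $B$. At some later time $a$ pays $0$ under signal $B$, just before a best response. She compares $0$ with $x$ and stays with $a$, so $x\le 0$.

These two observations are the two steps of the general proof.

## 3. Assumptions and the Basic Theorem

The sets $A$ of actions, $\Omega$ of states and $\Phi$ of signals are finite. A history is $h^t=(a(\tau),\omega(\tau),v(\tau),\phi(\tau))_{\tau=1}^t$, and $h^0$ is the null history. Given $h=h^{t-1}$, the action $a(t)$ is drawn from $d(h)$, the state $\omega(t)$ from $p^{(h)}(\cdot\mid a(t))$, and the signal $\phi(t)$ from $q^{(h)}(\cdot\mid a(t),\omega(t))$. The payoff is $v(t)=u^{(h)}(a(t),\omega(t))$.

At each history $h$, each action $a$ has real *evaluations* $v^{(a,\phi)}(h)$, one for each signal, and a *belief* $\delta^{(a)}(h)$, which is a probability distribution on $\Phi$. A *best response* at $h$ is an action maximizing
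$$V^{(a)}(h)=\sum_{\phi\in\Phi}\delta^{(a)}(h)(\phi)\,v^{(a,\phi)}(h).$$

The following are Matsushima's six assumptions, with $t\ge1$ and histories arbitrary. He also takes the evaluations to be bounded, which we do not require.

**Assumption 1:** $d(h^t)(a)>0$ if and only if $a=a(t)$ or $a$ is a best response at $h^t$.

**Assumption 2:** If $a(t)=a$, then $v^{(a,\phi)}(h^t)\ge\min[v(t),v^{(a,\phi)}(h^{t-1})]$ for all $\phi$.

**Assumption 3:** If $(a(t),\phi(t))\ne(a,\phi)$, then $v^{(a,\phi)}(h^t)=v^{(a,\phi)}(h^{t-1})$.

**Assumption 4:** Each $\mu>0$ admits a positive integer $s^*(\mu)$ with this property. If the last $s^*(\mu)$ periods of $h$ all have the same action $a$, payoff $v$ and signal $\phi$, then
$$|v^{(a,\phi)}(h)-v|<\mu\quad\text{and}\quad\delta^{(b)}(h)(\phi)>1-\mu\ \text{ for all } b\in A.$$

**Assumption 5:** For each $a$, the set $\{u^{(h)}(a,\omega):\omega\in\Omega\}$ does not depend on $h$. Its least element, the *minimal payoff*, is written $\underline v(a)$.

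**Assumption 6:** There is $\varepsilon>0$ such that

(a) at every history, all values of $p$ and $q$ and all nonzero values of $d$ exceed $\varepsilon$;

(b) $|v^{(b,\phi)}(h^t)-\underline v(a)|>\varepsilon$ for all $\phi$ whenever $b\ne a$.

Fix any such $\varepsilon$. Assumptions 2, 3 and 5 give, by induction,
$$v^{(a,\phi)}(h')\ge\min[\underline v(a),\,v^{(a,\phi)}(h)]\quad\text{whenever $h'$ extends $h$.}\tag{1}$$
Assumption 6(b) gives, for $b\neq a$ and $t\ge1$,
$$v^{(b,\phi)}(h^t)\le\underline v(a)+\varepsilon\ \Longrightarrow\ v^{(b,\phi)}(h^t)<\underline v(a)-\varepsilon.\tag{2}$$

An extension of $h$ is *reachable* from $h$ if each added action has positive probability under $d$ when it is chosen. We count $h$ as reachable from itself.

**Theorem 1** (Matsushima (1998), Theorem 1)**:** *Under Assumptions 1 to 6, for each $\xi\in(0,1]$ there is a positive integer $s$ such that, for each $t\ge s$, the following event has probability at least $1-\xi$. There is an action $a^*$ such that, at every history $h$ reachable from $h^t$ and for every $\phi\in\Phi$,*
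$$\begin{gathered}d(h)(a^*)=1,\qquad v^{(a^*,\phi)}(h)\ge\underline v(a^*)-\varepsilon,\\ v^{(b,\phi)}(h)=v^{(b,\phi)}(h^t)<\underline v(a^*)-\varepsilon\quad\text{for all } b\ne a^*.\end{gathered}\tag{3}$$

Call $a$ *secure* at a history if all its evaluations are at least $\underline v(a)-\varepsilon$. By (1), a secure action stays secure. A secure action $a$ *excludes* $b$ at $h^t$, where $t\ge1$, if $a(t)\ne b$ and all evaluations of $b$ are below $\underline v(a)-\varepsilon$.

**Lemma 2:** *If $a$ excludes $b$ at $h^t$, then at every history reachable from $h^t$, action $b$ has probability zero and has the same evaluations as at $h^t$.*

**Proof:** Whatever the beliefs, $V^{(b)}(h^t)<\underline v(a)-\varepsilon\le V^{(a)}(h^t)$. So $b$ is neither a best response nor the last action, and $d(h^t)(b)=0$ by Assumption 1. By Assumption 3, its evaluations are unchanged one period later, so $a$ still excludes it. The claim follows by induction. **Q.E.D.**

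**Lemma 3:** *Almost surely, for every action $a$ chosen infinitely often and every signal $\psi$, there are periods $t_n\to\infty$ such that $a(t_n+1)$ is a best response at $h^{t_n}$, and*
$$v^{(a,\phi)}(h^{t_n})\to\underline v(a)\ \text{ for all }\phi,\qquad\delta^{(b)}(h^{t_n})(\psi)\to1\ \text{ for all } b.$$

**Proof:** Fix $a$, $\psi$ and $n\ge1$, and list the signals with $\psi$ last. A *bad run* consists of $n|\Phi|$ consecutive periods in which $a$ is chosen and pays $\underline v(a)$, while the listed signals appear in turn, each $n$ times in a row. Let $L=n|\Phi|+1$. After any history ending with action $a$, the next $L$ periods consist of a bad run and a best response with conditional probability at least $\varepsilon^{3L}$. Indeed, Assumption 1 permits the actions, Assumption 5 supplies the states, and Assumption 6(a) bounds each draw.

Inspect the $L$ periods after the first choice of $a$, then wait for the next choice of $a$ and inspect again, and so on. The probability that the first $j$ inspections take place and all fail is at most $(1-\varepsilon^{3L})^j$. So almost surely, if $a$ is chosen infinitely often, some bad run is followed by a best response. This holds simultaneously for the countably many triples $(a,\psi,n)$.

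Let $t_n\ge n$ be the last period of such a run. If $n\ge s^*(\mu)$, Assumption 4 puts each evaluation of $a$ within $\mu$ of $\underline v(a)$ at the end of its block, and Assumption 3 keeps it there until $t_n$. After the last block, every belief gives $\psi$ weight above $1-\mu$. Since $\mu$ is arbitrary, both limits follow. **Q.E.D.**

**Proof of Theorem 1:** Almost every play satisfies the conclusion of Lemma 3 and uses only actions of positive probability. Fix such a play. Among the actions chosen infinitely often, let $a^*$ have the largest minimal payoff. By Lemma 3, $a^*$ becomes secure.

*Step 1: No other action is chosen infinitely often.* Suppose that $b\ne a^*$ is, and apply Lemma 3 to $b$ and any signal. Along $t_n$, the evaluations of $b$ tend to $\underline v(b)\le\underline v(a^*)$. Take $n$ so large that $a^*$ is secure at $h^{t_n}$ and, by (2), all evaluations of $b$ are below $\underline v(a^*)-\varepsilon$. Then $b$ is not a best response, so $a(t_n+1)\ne b$. By Assumption 3, $a^*$ excludes $b$ at $h^{t_n+1}$. By Lemma 2, $b$ is never chosen again, a contradiction.

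*Step 2: Eventually $a^*$ excludes every $b\ne a^*$.* Fix a signal $\psi$. By Step 1 and Assumption 3, $v^{(b,\psi)}(h^t)$ is eventually a constant $w_\psi$, and likewise for the other signals. Apply Lemma 3 to $a^*$ and $\psi$. For large $n$ the best response $a(t_n+1)$ is $a^*$, so
$$w_\psi=\lim_n V^{(b)}(h^{t_n})\le\lim_n V^{(a^*)}(h^{t_n})=\underline v(a^*).$$
By (2), $w_\psi<\underline v(a^*)-\varepsilon$. This holds for every $\psi$, which proves the step.

Let $T\ge1$ be the first period at which some action is secure and excludes all the others. We have shown that $T$ is almost surely finite, so $\Pr(T\le s)\ge1-\xi$ for some $s$. On this event, (1) and Lemma 2 give (3) for every $t\ge s$, almost surely. **Q.E.D.**

## 4. Characterization

Write $a^*$ for the random action on which play settles. We now recover Matsushima's description of it.

**Proposition 4** (Matsushima (1998), Proposition 2)**:** *Under Assumptions 1 to 6, the action $a=a^*$ almost surely satisfies*
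$$\underline v(a)\ge\min\Big[\underline v(b),\ \max_{\phi}v^{(b,\phi)}(h^0)\Big]\quad\text{for all } b\in A.\tag{4}$$
*Conversely, if $a$ satisfies (4) and $d(h^0)(a)>0$, then $\Pr(a^*=a)>0$.*

**Proof:** For $b\ne a^*$, every $\phi$ and large $t$, (1) and (3) give
$$\min[\underline v(b),v^{(b,\phi)}(h^0)]\le v^{(b,\phi)}(h^t)<\underline v(a^*).$$
This proves the first claim, the case $b=a^*$ being trivial.

For the converse, with positive probability play opens with a bad run of $a$ with $n=s^*(\varepsilon)$. After it, $a$ is secure. Any $b$ with $\underline v(b)>\underline v(a)$ still has its initial evaluations, which are at most $\underline v(a)$ by (4). By (2), $a$ excludes $b$. Hence $\underline v(a^*)\le\underline v(a)$ by Lemma 2. Since $a$ stays secure, its evaluations never fall below $\underline v(a^*)-\varepsilon$, and (3) forces $a^*=a$. **Q.E.D.**

Let $\hat a$ be a *maximin* action, that is, a maximizer of $\underline v$.

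**Theorem 5** (Matsushima (1998), Theorem 5)**:** *Under Assumptions 1 to 6, the following hold.*

*(i) If some signal $\phi$ satisfies $v^{(\hat a,\phi)}(h^0)\ge\underline v(b)$ for all $b\ne\hat a$, then $a^*=\hat a$ almost surely.*

*(ii) If no signal does, and $a$ maximizes $\underline v$ on $A\setminus\{\hat a\}$ and has $d(h^0)(a)>0$, then $\Pr(a^*=a)>0$.*

**Proof:** In case (i), if $a^*\ne\hat a$, then (1) gives $v^{(\hat a,\phi)}(h^t)\ge\underline v(a^*)$ for all $t$, contrary to (3). In case (ii), every initial evaluation of $\hat a$ is below $\underline v(a)$, so (4) holds for $b=\hat a$. It holds for the other $b$ by the choice of $a$, and Proposition 4 applies. **Q.E.D.**

## 5. Some Generalization

Step 1 makes no use of the way beliefs are formed. The conclusion that one action survives therefore needs less than the full theorem does.

**Proposition 6:** *Let the minimal payoffs be distinct. Impose Assumptions 1, 2, 3, 5 and 6(a), and only the first inequality of Assumption 4. Then, for arbitrary beliefs, almost surely one action is chosen in all but finitely many periods.*

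**Proof:** Decrease $\varepsilon$ until it is smaller than the distance between any two minimal payoffs. This preserves Assumption 6(a). Inequality (1), Lemma 2, and Lemma 3 without its statement on beliefs hold with the same proofs. In Step 1 the evaluations of $b$ now tend to $\underline v(b)<\underline v(a^*)-\varepsilon$, so that step goes through without (2). **Q.E.D.**

Distinctness cannot simply be omitted. If there are two actions, both always paying $0$ and evaluated at $0$, she may toss a fair coin between them forever.

Matsushima's Section 5 generalizes in another direction, by weakening Assumption 3. We do not treat those variants.

## 6. Discussion

Theorem 1 states no rate of convergence, and the proof above supplies none. A prescribed stretch of play, as in the original proof, yields a geometric rate when the evaluations are bounded. In that case a rate can be recovered with at most one bad run for each action.

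**Proposition 7:** *In addition to Assumptions 1 to 6, let any two evaluations differ by at most $K$, where $K\ge2$. Put $\mu=\varepsilon/(K+1)$ and $N=|A||\Phi|s^*(\mu)+1$. Then the period $T$ of Section 3 satisfies*
$$\Pr(T>1+jN)\le(1-\varepsilon^{3N})^j\quad\text{for all } j\ge0.$$

**Proof:** At any non-null history, select a best response $a$. Let $\psi$ be the signal carrying the largest evaluation among the other actions, or any signal if $|A|=1$. Append a bad run for $(a,\psi,s^*(\mu))$. Afterwards the evaluations of $a$ are within $\mu$ of $\underline v(a)$, the others are unchanged, and
$$\max_{b,\phi}v^{(b,\phi)}\le\max_b V^{(b)}+K\mu.\tag{5}$$
Indeed, the evaluations of $a$ are below $V^{(a)}+2\mu$, and the largest remaining evaluation has weight above $1-\mu$ in the subjective expected payoff of its action.

Repeat this procedure. After at most $|A|$ runs, the selected best response $a$ has already had a run, so its evaluations are still within $\mu$ of $\underline v(a)$. It is secure, and by (5) all evaluations are below $\underline v(a)+\varepsilon$. By (2) and Assumption 3, one more choice of $a$ makes it exclude every other action.

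This continuation takes at most $N$ periods, so its conditional probability is at least $\varepsilon^{3N}$. Apply this bound after periods $1,\,1+N,\dots,1+(j-1)N$. **Q.E.D.**
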